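\documentclass[12pt,a4paper,headings=small,oneside]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rhom}{\rho_{\max}}
\newcommand{\rhoL}{\rho_{\mathrm L}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{Ranks and canonical correlations -- the smallest maximum correlation that a rank test can detect}
\author{Claude}
\date{Autonomous unpublished manuscript}
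\maketitle

\begin{abstract}
The rank test based on the Lancaster correlation of Holzmann and Klar works on the scale $n^{-1/2}$ of maximum correlation. We determine how far below this scale any test based on componentwise ranks can go, even if it is tailored to the alternative. Consider $n$ i.i.d.\ pairs of random vectors with continuous margins and fixed dimensions, the smaller of which is $d$. We bound the chi-square divergence of the ranks from independence by an explicit function of $n$ times the sum of the $m$ largest squared canonical correlations, where $m$ is about $\sqrt n$ for $d=1$ and $m=n^d$ for $d\ge2$. Neither a density nor smoothness is assumed. Both orders of $m$ are sharp, for every prescribed sequence of upper bounds on the canonical correlations. Hence the smallest detectable maximum correlation has order $n^{-3/4}$ for $d=1$ and $n^{-(d+1)/2}$ for $d\ge 2$. The second order changes to $n^{-d/2}$ if each vector has independent coordinates. The examples for $d\ge2$ use distributions, depending on $n$, whose ranks reveal the observations themselves to an accuracy close to $1/n$. When a real variable is ranked and the other variable is fully observed, we find the largest possible divergence for a given maximum correlation exactly, for every $n$. It is approached by bivariate Lancaster densities.
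\end{abstract}

\section{Introduction}

Many tests of independence use only ranks, because the marginal distributions are unknown and are of no interest. A natural scale for the strength of dependence, which also ignores the margins, is the maximum correlation $\rhom(X,Y)$ of \citet{hirschfeld} and \citet{gebelein}, the largest correlation between a function of $X$ and a function of $Y$. It is the first of the canonical correlations $\sigma_1\ge\sigma_2\ge\cdots$ of the pair. By a theorem of \citet{lancaster}, Pearson's mean square contingency equals $\sum_j\sigma_j^2$. For a sample of size $n$, the chi-square divergence from independence is therefore
\begin{equation}\label{eq:full}
\Big(1+\sum_{j=1}^\infty\sigma_j^2\Big)^n-1 .
\end{equation}
With known margins, every canonical correlation counts, and many tiny ones can add up to a visible dependence.

\citet{hk} introduced the Lancaster correlation $\rhoL$, the larger in absolute value of the correlation of the normal scores and the correlation of their squares. It never exceeds $\rhom$. It equals $\rhom$ for the Lancaster densities with normal margins, which by \citet{sarmanov} are mixtures of bivariate normal densities over the correlation parameter. Its rank estimator converges at the rate $n^{-1/2}$, and in their simulations the resulting test is often more powerful than a test based on an estimate of $\rhom$ itself. This raises the question of how much could be gained by using more than two components, or the whole of the ranks. How small can $\rhom$ be if a rank test is to detect the dependence, and how many terms of \eqref{eq:full} survive ranking?

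We answer both questions up to constant factors, in all fixed dimensions. Suppose first that $Y$ is real-valued and continuously distributed, and that $X$ is arbitrary. Let $\chi_n^2$ be the divergence from independence that remains when the $Y_i$ are replaced by their ranks. We prove
\begin{equation}\label{eq:intro}
\chi^2_n\le e^{\Delta+\Delta^2/4}-1,\qquad \Delta=(n+1)\sum_{j\le\lceil\sqrt{n+1}\,\rceil}\sigma_j^2 .
\end{equation}
Thus ranking cuts off Lancaster's series after about $\sqrt n$ terms, whatever the canonical variables may be. Conversely, any $o(\sqrt n)$ terms can be retained without asymptotic loss of power. For componentwise ranks of vectors the picture changes abruptly. If the smaller dimension is $d\ge2$, the cut-off is at $n^d$ terms, and not at the $n^{d/2}$ terms which \eqref{eq:intro} suggests. The reason is that dependence within a vector allows one coordinate to calibrate the scale of another. Table~\ref{tab} shows the consequences for maximum correlation.

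\begin{table}[ht]
\centering
\begin{tabular}{lc}
\hline
setting & order of $\rhom$\\
\hline
$d=1$ & $n^{-3/4}$\\
$d\ge2$, independent coordinates within $X$ and within $Y$ & $n^{-d/2}$\\
$d\ge2$, no restriction within $X$ or $Y$ & $n^{-(d+1)/2}$\\
\hline
\end{tabular}
\caption{Thresholds for $X\in\R^p$, $Y\in\R^q$ with continuous margins and $d=\min(p,q)$. At smaller orders, every rank test is asymptotically powerless against every alternative. At larger orders, some alternatives are detected consistently.}\label{tab}
\end{table}

These lower bounds differ from the usual minimax bounds for independence testing, such as those of \citet{berrett}. A minimax bound shows that each test fails at some alternative. Here each test fails at all alternatives below the threshold. Efficiency results for ranks, for example \citet{klaassen} and \citet{hoff}, concern parametric copula models, and local power analyses such as \citet{shi} concern particular statistics. The closest earlier work known to us is \citet{ahv}. They contaminate independence with a fraction $n^{-\beta}$ of highly correlated normal pairs and give a rank test which succeeds for $1/2<\beta<3/4$. The exponent $3/4$ thus already occurs in their paper, as the limit of that test in that model. Their lower bounds are for known margins and do not show a loss due to ranking.

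The paper is organized as follows. Section~\ref{sec2} contains the lower bounds, including an exact finite-sample bound and an extension from rank tests to all tests with unknown margins. Section~\ref{sec3} gives the matching examples, and Section~\ref{sec4} concludes. The proofs are in the appendix.

\section{Canonical correlations and the information in the ranks}\label{sec2}

Let $(X,Y)$ have distribution $P$, where $X$ takes values in a standard Borel space and $Y=(Y^{(1)},\dots,Y^{(q)})$ has continuous marginal distribution functions $F_1,\dots,F_q$. Put $Q=P_X\otimes P_Y$, and let $T\colon L^2(P_Y)\to L^2(P_X)$ be the operator $Tg=\Ex[g(Y)\mid X]$. The canonical correlations are
\begin{equation}\label{eq:sigma}
\sigma_j=\sup_{\dim H=j}\ \min_{g\in H,\ \|g\|=1}\|Tg\|,\qquad j\ge1,
\end{equation}
where $H$ runs through the subspaces of the space $L_0^2(P_Y)$ of centred functions. This definition does not require $T$ to be compact. It is symmetric in $X$ and $Y$ by polar decomposition, and $\sigma_1=\rhom(X,Y)$.

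Given an i.i.d.\ sample $(X_i,Y_i)$, $i=1,\dots,n$, with $n\ge2$, write $\mathbf X=(X_1,\dots,X_n)$. Let $R=(R_{ir})$ be the $n\times q$ matrix in which $R_{ir}$ is the rank of $Y_i^{(r)}$ among $Y_1^{(r)},\dots,Y_n^{(r)}$. The chi-square divergence of the law of $(\mathbf X,R)$ under $P$ from its law under $Q$ is
\begin{equation}\label{eq:chi}
\chi_n^2=\sum_{\mathbf r}\frac{\Ex\big[\PP(R=\mathbf r\mid\mathbf X)^2\big]}{\PP(R=\mathbf r)}-1,
\end{equation}
the sum being over the values of positive probability. If a test $\psi(\mathbf X,R)$ satisfies $\Ex_Q\psi\le\alpha$, its variance under $Q$ is at most $\alpha$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:power}
\Ex_P\psi\le\alpha+\sqrt{\alpha\,\chi_n^2}.
\end{equation}
The test may depend on $P$. Since it may use $\mathbf X$ in any way, \eqref{eq:power} covers the tests which rank both variables.

\begin{theorem}\label{th:main}
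Let $Y$ have continuous margins.
\begin{enumerate}
\item If $q=1$, then
\[
1+\chi_n^2\le\exp\big(\Delta+\Delta^2/4\big),\qquad \Delta=(n+1)\sum_{j\le\lceil\sqrt{n+1}\,\rceil}\sigma_j^2 .
\]
\item For every $q\geq 1$,
\[
1+\chi_n^2\le\Big(1+\sum_{j<n^q}\sigma_j^2\Big)^n .
\]
\end{enumerate}
\end{theorem}

The proof writes $1+\chi_n^2$ as the trace of $(T^*T)^{\otimes n}$ on the space of rank statistics. This trace is monotone in $T^*T$, so the small canonical correlations may all be raised to a common value. After this step the corresponding canonical variables no longer appear in the problem.

If only $\rhom$ is restricted and the coordinates of $Y$ are independent, the extremal problem can be solved exactly. Set
\[
\kappa_{n,k}=\frac{n!\;\Gamma(1+k/2)}{\Gamma(n+1-k/2)},\qquad k=0,\dots,n .
\]

\begin{theorem}\label{th:exact}
Let $Y$ have continuous margins and independent coordinates, the latter being no restriction for $q=1$. If $\rhom(X,Y)\le\rho\le1$, then
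\begin{equation}\label{eq:exact}
1+\chi_n^2\le\sum_{k=0}^n\binom nk\rho^{2k}(1-\rho^2)^{n-k}\,\kappa_{n,k}^{\,q}.
\end{equation}
\begin{enumerate}
\item Equality holds if $X$ equals $Y$ with probability $\rho$ and an independent copy of $Y$ otherwise, the choice being made independently. For $q=1$, the right side is also the supremum of $1+\chi_n^2$ over the Lancaster densities with standard normal margins and $\rhoL\le\rho$.
\item For $q=1$, the right side is at most $\exp(x+x^2/4)$ with $x=(n+1)^{3/2}\rho^2$.
\item For $q\ge2$, it is at most $1/(1-x)$ whenever $x=(n+1)^q\rho^2<1$.
\end{enumerate}
\end{theorem}

For instance, if $q=1$, $n=100$ and $\alpha=0.05$, then by \eqref{eq:power} no rank test has power above $0.13$ against any distribution with $\rhom\le0.01$.

\begin{remark}[Lancaster densities]\label{rem:lanc}
Let $\varphi_v$ be the standard bivariate normal density with correlation $v\in[0,1)$. The mixture $(1-\varepsilon)\varphi_0+\varepsilon\varphi_v$ is a Lancaster density with $\sigma_j=\varepsilon v^j$. For $\varepsilon=n^{-\beta}$, $1/2<\beta<3/4$, and $v=1-1/n$, it is detected consistently by the rank test in \citet[Theorem~2]{ahv}. The exponent $3/4$ implied by Theorem~\ref{th:exact} is therefore sharp even within the Lancaster class. Theorem~\ref{th:exact} also applies to the range $\beta>3/4$, for which those authors found no rank test with any power.
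\end{remark}

\begin{remark}[Confidence bounds]
A lower confidence bound for $\rhoL$, for $\rhom$, or for any other measure which vanishes under independence defines a test. If it is based on ranks and has coverage $1-\alpha$ at $Q$, the probability under $P$ that it is positive is bounded by \eqref{eq:power}.
\end{remark}

Statistics such as distance correlation or the moment version of the Lancaster correlation use more than the ranks. If the margins are unknown, this does not help in the worst case. Write $V=(F_1(Y^{(1)}),\dots,F_q(Y^{(q)}))$.

\begin{proposition}\label{prop:ramsey}
Fix $n$, $P$, $\eta>0$ and any test $\phi$ based on the complete sample. There are strictly increasing functions $g_1,\dots,g_q$ on $(0,1)$ and a test $\psi(\mathbf X,R)$ such that, with $g(v)=(g_1(v^{(1)}),\dots,g_q(v^{(q)}))$,
\[
\big|\Ex\,\phi\big(\mathbf X,g(V_1),\dots,g(V_n)\big)-\Ex\,\psi(\mathbf X,R)\big|\le3\eta
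\]
under both $P$ and $Q$.
\end{proposition}

The vector $g(V)$ has continuous margins, the copula of $Y$, and the same canonical correlations with $X$. So \eqref{eq:power} bounds the infimum, over the margins of $Y$, of the power of any test which has level $\alpha$ for all continuous margins.

\section{Distributions which attain the bounds}\label{sec3}

From now on both variables are Euclidean, with continuous margins and fixed dimensions. A \emph{rank test} is a function of the two matrices of componentwise ranks. Its \emph{size} is the supremum of its rejection probability over all such distributions with $X$ independent of $Y$. Put
\[
m_{n,1}=\lceil\sqrt{n+1}\,\rceil,\qquad m_{n,d}=n^d\quad(d\ge2).
\]
The main step is to find a distribution whose ranks identify, for most observations, one cell among almost $m_{n,d}$ equally likely cells. We call a rule which assigns labels to the observations \emph{equivariant} if reordering the observations reorders the labels in the same way.

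\begin{proposition}\label{prop:decode}
Let $L=L_n\ge1$ be integers with $2^L=o(\sqrt n)$ if $d=1$ and $2^L=o(n)$ if $d\ge2$. There are absolutely continuous distributions $\mu_n$ on $\R^d$, maps $\ell\colon\R^d\to\{0,1\}^{Ld}$ which are uniformly distributed under $\mu_n$, and equivariant labels $\hat\ell_1,\dots,\hat\ell_n$ computed from the ranks of a sample $Y_1,\dots,Y_n$ from $\mu_n$, such that
\[
\PP\big(\hat\ell_1\ne\ell(Y_1)\big)\to0 .
\]
For $d=1$, $\mu_n$ is the uniform distribution on $(0,1)$.
\end{proposition}

For $d=1$ this reflects the usual accuracy $n^{-1/2}$ of the empirical distribution function. For $d\ge2$ we use the following construction. Take independent variables $U_1,\dots,U_d$ and $J_1,\dots,J_d$, where $U_r$ is uniform on $(0,1)$ and
\begin{equation}\label{eq:pl}
\PP(J_r=l)=p_l=c_L\,(L+1-l)^{-4},\qquad l=1,\dots,L,
\end{equation}
with a normalizing constant $c_L\in[1/2,1]$. Let $D_r$ be the $J_r$-th binary digit of $U_r$. With indices taken modulo $d$, let $\mu_n$ be the law of
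\begin{equation}\label{eq:ruler}
Y^{(r)}=Z_{r-1}+U_r,\qquad Z_r=2J_r+D_r,\qquad r=1,\dots,d .
\end{equation}
The label $\ell(Y)$ consists of the first $L$ digits of the fractional parts $U_1,\dots,U_d$. The integer part of coordinate $r+1$ is coarse enough to be read from its rank, and it discloses one digit of $U_r$ together with the position of that digit. Each observation can then collect its own digits from its neighbours in the order of coordinate $r$.

\begin{theorem}\label{th:attain}
Let $d\ge1$, $\alpha\in(0,1)$ and $k_n=o(m_{n,d})$. Suppose that $t_{n,1}\ge\dots\ge t_{n,k_n}\ge0$ satisfy $n\sum_jt_{n,j}^2\to\delta^2$ with $0<\delta<\infty$. For large $n$ there are absolutely continuous distributions $P_n$ on $\R^d\times\R^d$ with canonical correlations $t_{n,1},\dots,t_{n,k_n},0,0,\dots$, and rank tests of size at most $\alpha$ whose power at $P_n$ tends to
\[
\Phi\big(\delta-\Phi^{-1}(1-\alpha)\big).
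\]
This is also the limiting power of the Neyman--Pearson test of $(P_n)_X\otimes(P_n)_Y$ against $P_n$ based on the complete sample.
\end{theorem}

The construction \eqref{eq:ruler} needs dependence within the vectors, and Theorem~\ref{th:exact}\,(iii) shows that this cannot be avoided. For independent coordinates we use a different test, which searches through all monotone calibrations of the ranks.

\begin{theorem}\label{th:normal}
For every $d\ge2$ there is a constant $C_d$ with the following property. For large $n$ there are distributions $P_n$ with $X\sim\cN(0,I_d)$, $Y\sim\cN(0,I_d)$ and $\rhom\le C_d\,n^{-d/2}$, and rank tests whose size tends to $0$ and whose power at $P_n$ tends to $1$.
\end{theorem}

Call a sequence $(P_n)$ \emph{detectable} if there are rank tests with size tending to $0$ and power at $P_n$ tending to $1$. The results combine to the following criterion.

\begin{corollary}\label{cor}
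Consider distributions on $\R^p\times\R^q$ with continuous margins, where $p,q$ are fixed, and let $d=\min(p,q)$.
\begin{enumerate}
\item For each $n$ let $t_{n,1}\ge t_{n,2}\ge\dots\ge0$. A detectable sequence with $\sigma_j(P_n)\le t_{n,j}$ for all $n$ and $j$ exists if and only if
\[
n\sum_{j\le m_{n,d}}t_{n,j}^2\to\infty .
\]
\item A detectable sequence with $\rhom(P_n)\le\rho_n$ exists if and only if $n^{3/4}\rho_n\to\infty$ when $d=1$, and if and only if $n^{(d+1)/2}\rho_n\to\infty$ when $d\ge2$.
\item Let $d\ge2$, and require in addition that $X\sim\cN(0,I_p)$ and $Y\sim\cN(0,I_q)$. A detectable sequence with $\rhom(P_n)\le\rho_n$ exists if $n^{d/2}\rho_n\ge C_d$ for large $n$. It does not exist if $\liminf n^{d/2}\rho_n<1$.
\end{enumerate}
\end{corollary}

\begin{remark}[The Lancaster correlation test]
Take $d=1$ in Theorem~\ref{th:attain} and assume $\sqrt n\,t_{n,1}\to0$. Under independence, the two components of the rank estimator of $\rhoL$, multiplied by $\sqrt n$, are asymptotically equivalent to $n^{-1/2}\sum_iH_k(\tilde X_i)H_k(\tilde Y_i)$, $k=1,2$. Here $H_k$ are the normalized Hermite polynomials and $\tilde X_i,\tilde Y_i$ are the observations transformed to standard normal margins, see the appendix of \citet{hk}. The covariance of either sum with the linear term of the log-likelihood ratio \eqref{eq:lan} is at most $\sqrt n\,t_{n,1}$ in absolute value. By Le Cam's third lemma, the Lancaster correlation test has limiting power $\alpha$ at these alternatives. Its scale $n^{-1/2}$ can therefore be improved at suitable alternatives by any factor $o(n^{1/4})$, and at no alternative by a factor of larger order than $n^{1/4}$. At the bivariate normal distribution, \eqref{eq:full} shows that the order cannot be improved at all.
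\end{remark}

\section{Concluding remarks}\label{sec4}

The Lancaster correlation uses two terms of a canonical expansion. Our results show that ranks can use a number of terms up to order $\sqrt n$ if one variable is real, and up to order $n^d$ for vectors of smaller dimension $d\geq2$. They apply in particular to every multivariate extension of the Lancaster correlation which is computed from componentwise ranks.

The alternatives in Section~\ref{sec3} depend on $n$, and the tests are tailored to them. Their purpose is to show that the lower bounds cannot be improved, and we do not propose them for data analysis. For $d\ge2$ and independent coordinates we have determined only the order of the threshold for $\rhom$. The best constant in Corollary~\ref{cor}\,(iii), and a criterion for general sequences of canonical correlations in that case, remain open.

\part*{Appendix}
\appendix

\section*{Proofs of Theorems \ref{th:main} and \ref{th:exact}}

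Let $K$ be the orthogonal projection of $L^2(P_Y^{\otimes n})$ onto the functions of $R$. It has finite rank, and the functions $e_{\mathbf r}=\ind\{R=\mathbf r\}/\PP(R=\mathbf r)^{1/2}$ form an orthonormal basis of its range. Conditional expectation given $\mathbf X$ is the operator $T^{\otimes n}$. With $G=T^*T$, formula \eqref{eq:chi} thus becomes
\begin{equation}\label{eq:trace}
1+\chi_n^2=\sum_{\mathbf r}\|T^{\otimes n}e_{\mathbf r}\|^2=\tr\big(K\,G^{\otimes n}\big).
\end{equation}
Let $\Pi_0$ be the projection of $L^2(P_Y)$ onto the constants and $I$ the identity.

\begin{lemma}\label{lem:trace}
Let $s+k+u=n$, let $g$ be a unit vector in $L^2(P_Y^{\otimes s})$, with $g=1$ if $s=0$, and let $\Pi_g$ be the projection onto its span. Put $\Pi=\Pi_g\otimes I^{\otimes k}\otimes\Pi_0^{\otimes u}$. Then
\begin{equation}\label{eq:trq}
\tr(K\Pi)\le n^{qk}.
\end{equation}
If $q=1$, then
\begin{equation}\label{eq:tr1}
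\tr(K\Pi)\le\frac{n!}{(n-k)!}\cdot\frac{u!\;\Gamma(1+k/2)}{\Gamma(u+1+k/2)} .
\end{equation}
For $s=0$, \eqref{eq:tr1} is an equality and both sides equal $\kappa_{n,k}$.
\end{lemma}

\begin{proof}
Let $\cS$ consist of the first $s$ indices and $\cJ$ of the next $k$. For $k=0$ the trace is $\|K(g\otimes1)\|^2\le1$, with equality if $s=0$. So let $k\ge1$.

\textit{The bound for general $q$.} For an orthonormal basis $(f_\nu)$ of $L^2(P_Y^{\otimes k})$,
\[
\tr(K\Pi)=\sum_\nu\big\|\Ex[g(Y_\cS)f_\nu(Y_\cJ)\mid R]\big\|^2
\le\sum_\nu\big\|\Ex[g(Y_\cS)f_\nu(Y_\cJ)\mid R,Y_{\cJ^c}]\big\|^2 .
\]
Given $Y_{\cJ^c}=y$, the matrix $R$ is determined by its $k$ rows with index in $\cJ$, so it takes at most $n^{qk}$ values. The projection $K_y$ of $L^2(P_Y^{\otimes k})$ onto the functions of $R$, for this fixed $y$, has rank at most $n^{qk}$. The last conditional expectation equals $g(y_\cS)K_yf_\nu$. Now $\sum_\nu\|K_yf_\nu\|^2$ is the rank of $K_y$ and $\Ex g^2=1$, which proves \eqref{eq:trq}.

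\textit{The bound for $q=1$.} We may take $Y$ uniform on $(0,1)$. Each value of $R$ has probability $1/n!$, so that
\[
\tr(K\Pi)=\sum_{\mathbf r}\|\Pi e_{\mathbf r}\|^2
=n!\sum_{\mathbf r}\Ex\Big[\Ex\big[g(Y_\cS)\ind\{R=\mathbf r\}\mid Y_\cJ\big]^2\Big].
\]
By the Cauchy--Schwarz inequality, the inner square is at most
$\Ex[g(Y_\cS)^2\ind\{R=\mathbf r\}\mid Y_\cJ]\;\PP(R=\mathbf r\mid Y_\cJ)$. Hence
\begin{equation}\label{eq:Lambda}
\tr(K\Pi)\le\Ex\big[g(Y_\cS)^2\Lambda\big],\qquad
\Lambda=n!\;\PP(R=\mathbf r\mid Y_\cJ)\big|_{\mathbf r=R},
\end{equation}
with equality if $s=0$.

The points $Y_\cJ$ divide $(0,1)$ into intervals with lengths $\theta=(\theta_0,\dots,\theta_k)$. Let $a=(a_0,\dots,a_k)$ count the other $n-k$ observations in these intervals. Writing $M_{j,\theta}$ for the multinomial probability function with $j$ trials, we have
\[
\Lambda=n!\prod_{l=0}^k\frac{\theta_l^{a_l}}{a_l!}=\frac{n!}{(n-k)!}\,M_{n-k,\theta}(a).
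\]
Condition on $Y_\cS$ and $Y_\cJ$. Then $a=a^\cS+N$, where the contribution $a^\cS$ of $Y_\cS$ is fixed and $N\sim M_{u,\theta}$. Take $N'\sim M_{u,\theta}$ and $N''\sim M_{s,\theta}$ with $N,N',N''$ conditionally independent. With all probabilities conditional,
\[
\Ex\big[M_{n-k,\theta}(a)\mid Y_\cS,Y_\cJ\big]=\PP\big(N'-N=a^\cS-N''\big)
\le\max_z\PP(N'-N=z)=\sum_bM_{u,\theta}(b)^2 .
\]
The maximum is attained at $z=0$ by the Cauchy--Schwarz inequality, and there is again equality throughout if $s=0$. The last sum depends only on $\theta$, which is independent of $Y_\cS$ and uniform on the simplex. By the Dirichlet integral, its expectation is
\[
\frac{(u!)^2\,k!}{(2u+k)!}\sum_{b_0+\dots+b_k=u}\ \prod_{l=0}^k\binom{2b_l}{b_l}.
\]
The sum is the coefficient of $z^u$ in $(1-4z)^{-(k+1)/2}$. In terms of rising factorials it equals $4^u\big(\frac{k+1}2\big)_u/u!$. Also $(2u+k)!/k!=4^u\big(\frac{k+1}2\big)_u\big(1+\frac k2\big)_u$. The expectation is therefore $u!/(1+k/2)_u$, and \eqref{eq:tr1} follows from \eqref{eq:Lambda}.
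\end{proof}

We shall use two elementary estimates. Since $(\log\Gamma)'(y)\le\log y$,
\begin{equation}\label{eq:gamma}
\frac{n!}{\Gamma(n+1-y)}\le(n+1)^y,\qquad 0\le y\le n .
\end{equation}
Next, if $\xi\sim\cN(0,I_2)$, then $|\xi|/\sqrt2$ has $k$-th moment $\Gamma(1+k/2)$. Its mean is less than $1$, and as a function of $\xi$ it has Lipschitz constant $1/\sqrt2$. The Gaussian concentration inequality gives
\begin{equation}\label{eq:mgf}
\sum_{k\ge0}\frac{x^k\,\Gamma(1+k/2)}{k!}=\Ex\,e^{x|\xi|/\sqrt2}\le e^{x+x^2/4},\qquad x\ge0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix $m\ge1$ and put $\rho=\sigma_m$. The operator $G$ fixes the constants. Let $G_0$ be its restriction to $L_0^2(P_Y)$. The spectral subspace of $G_0$ for $(\rho^2,\infty)$ has dimension less than $m$. Otherwise the spectral subspace for $(\rho^2+\varepsilon,\infty)$ would have dimension at least $m$ for some $\varepsilon>0$, and \eqref{eq:sigma} would give $\sigma_m>\rho$. By the min-max principle, the eigenvalues of $G_0$ on this subspace are those $\sigma_j^2$ which exceed $\rho^2$. So $B=(G_0-\rho^2I)_+$, extended by zero on the constants, is positive, has finite rank, and satisfies
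\[
\tr B=\sum_{j\le m}(\sigma_j^2-\rho^2),\qquad
0\preceq G\preceq B+\rho^2I+(1-\rho^2)\Pi_0 .
\]
The order of positive operators is preserved by tensor powers, as is seen by replacing one factor at a time. Insert the upper bound in \eqref{eq:trace} and expand the tensor power. Since $K$ commutes with permutations of the observations,
\begin{equation}\label{eq:expand}
1+\chi_n^2\le\sum_{s+k+u=n}\frac{n!}{s!\,k!\,u!}\,\rho^{2k}(1-\rho^2)^u\,
\tr\big(K\,(B^{\otimes s}\otimes I^{\otimes k}\otimes\Pi_0^{\otimes u})\big).
\end{equation}
The operator $B^{\otimes s}$ is a nonnegative combination of projections $\Pi_g$ with total weight $(\tr B)^s$, so Lemma~\ref{lem:trace} applies.

For (ii), take $m=n^q$ and use \eqref{eq:trq}. By the multinomial theorem,
\[
1+\chi_n^2\le\big(\tr B+n^q\rho^2+1-\rho^2\big)^n=\Big(1+\sum_{j<n^q}\sigma_j^2\Big)^n .
\]

For (i), take $m=\lceil\sqrt{n+1}\,\rceil$ and use \eqref{eq:tr1}. As $u+1+k/2=n+1-(s+k/2)$, the bound \eqref{eq:gamma} shows that the term with index $(s,k,u)$ in \eqref{eq:expand} is at most
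\[
\frac{(\tr B)^s}{s!}\cdot\frac{(n\rho^2)^k\,\Gamma(1+k/2)}{k!}\,(n+1)^{s+k/2}.
\]
Put $x=(n+1)^{3/2}\rho^2$. Summing over $s$ and $k$ and using \eqref{eq:mgf} gives
\[
1+\chi_n^2\le\exp\big((n+1)\tr B+x+x^2/4\big).
\]
Finally $(n+1)\tr B+x\le(n+1)(\tr B+m\rho^2)=\Delta$, and in particular $x\le\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
Now $G\preceq G_\rho:=\rho^2I+(1-\rho^2)\Pi_0$. Because the coordinates of $Y$ are independent, both $K$ and $I^{\otimes k}\otimes\Pi_0^{\otimes(n-k)}$ are tensor products over the $q$ coordinates. By the equality case of Lemma~\ref{lem:trace}, the trace of their product is $\kappa_{n,k}^q$. Hence the right side of \eqref{eq:exact} equals $\tr(KG_\rho^{\otimes n})$, and \eqref{eq:exact} follows from \eqref{eq:trace}.

(i) For the stated distribution, $T=\rho I+(1-\rho)\Pi_0$ and thus $G=G_\rho$. For the Lancaster density $(1-\rho)\varphi_0+\rho\varphi_v$, Mehler's formula gives $GH_j=\rho^2v^{2j}H_j$ for $j\ge1$, and $\rhoL=\rho v$. As $v\uparrow1$, $G$ tends strongly to $G_\rho$. Since $K$ has finite rank, \eqref{eq:trace} tends to $\tr(KG_\rho^{\otimes n})$. No Lancaster density with $\rhoL\le\rho$ gives a larger value, because $\rhoL=\rhom$ in this class.

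(ii) By \eqref{eq:gamma}, $\kappa_{n,k}\le(n+1)^{k/2}\Gamma(1+k/2)$. Use $\binom nk\le n^k/k!$ and \eqref{eq:mgf}.

(iii) Log-convexity of $\Gamma$ gives $\Gamma(1+k/2)^2\le k!$. So $\kappa_{n,k}^2\le(n+1)^kk!$ and $\kappa_{n,k}\le(n+1)^k$. Therefore $\binom nk\kappa_{n,k}^q\le(n+1)^{qk}$, and we sum a geometric series.
\end{proof}

\section*{Proof of Proposition \ref{prop:ramsey}}

The use of Ramsey's theorem to reduce an arbitrary rule to an order-based rule is a known device, see \citet{yao} and \citet{moran}. We combine it with a perturbation which makes the margins continuous.

\begin{proof}
Choose an integer $M\ge qn^2/\eta$ and let $C=(\lceil MV_i^{(r)}\rceil)_{i,r}$. Let $\mathcal C$ be the set of $n\times q$ matrices over $\{1,\dots,M\}$ without ties in any column. Then $\PP(C\notin\mathcal C)\le\eta$ under $P$ and $Q$. A set $y=\{y_1<\dots<y_{nq}\}$ of reals defines a test
\[
\psi_y(\mathbf X,R)=\phi\big(\mathbf X,(y_{(r-1)n+R_{ir}})_{i,r}\big).
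\]
Colour $y$ by the list of integer parts of $\eta^{-1}\Ex_P[\psi_y\mid C=c]$ and $\eta^{-1}\Ex_Q[\psi_y\mid C=c]$, for all $c\in\mathcal C$ of positive probability. There are finitely many colours. By Ramsey's theorem there is an $N$ such that any $N$ reals contain $qM$ reals all of whose $nq$-subsets have the same colour.

Let $z_1<\dots<z_N$ be independent of each other and of the data, with $z_j$ uniform on $(j,j+1)$. For $A=\{j_1<\dots<j_{qM}\}\subset\{1,\dots,N\}$ and $\varepsilon\ge0$, put
\[
g_r^{A,\varepsilon}(v)=z_{j_{(r-1)M+\lceil Mv\rceil}}+\varepsilon v,
\]
and let $\phi^{A,\varepsilon}$ be $\phi$ evaluated at the sample transformed by these functions. Fix data with $C\in\mathcal C$. The $nq$ numbers $g_r^{A,0}(V_i^{(r)})$ are distinct members of $z_1,\dots,z_N$, so they are jointly uniform on a cube. By continuity of translation in $L^1$, the mean of $|\phi^{A,\varepsilon}-\phi^{A,0}|$ over $z$ tends to $0$ as $\varepsilon\to0$. By dominated convergence and Fubini's theorem, we can fix $\varepsilon>0$ and a value of $z$ such that
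\[
\Ex\big[|\phi^{A,\varepsilon}-\phi^{A,0}|\,\ind\{C\in\mathcal C\}\big]\le\eta
\]
for each of the finitely many $A$, under both $P$ and $Q$.

Choose $A$ so that all $nq$-subsets of $\{z_j:j\in A\}$ have the same colour, and let $\psi$ be the test belonging to one of them. On $\{C=c\}$ with $c\in\mathcal C$, we have $\phi^{A,0}=\psi_y$ for a subset $y$ which depends only on $c$. So the conditional means of $\phi^{A,0}$ and $\psi$ differ by at most $\eta$. Adding the three errors proves the claim for the strictly increasing functions $g_r=g_r^{A,\varepsilon}$.
\end{proof}

\section*{Proof of Proposition \ref{prop:decode}}

\begin{proof}
Let $V_1,\dots,V_n$ be i.i.d.\ uniform with ranks $R_1,\dots,R_n$, and let $v\in(0,1)$. The sets $\{i:V_i\le v\}$ and $\{i:R_i/(n+1)\le v\}$ are nested. The expected absolute difference of their sizes is at most $\sqrt n/2+1\le2\sqrt n$. By exchangeability, a left-continuous step function $f$ with at most $j$ jumps satisfies
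\begin{equation}\label{eq:step}
\PP\big(f(R_1/(n+1))\ne f(V_1)\big)\le2j/\sqrt n .
\end{equation}
For $d=1$, let $\ell$ give the first $L$ binary digits and put $\hat\ell_i=\ell(R_i/(n+1))$. The claim follows from \eqref{eq:step}.

Let $d\ge2$ and use \eqref{eq:ruler}. Given $J_1,\dots,J_d$, the vector $Y$ is a piecewise translation of $(U_1,\dots,U_d)$. So $\mu_n$ is absolutely continuous, and $\ell(Y)$ is uniform by construction. It suffices to recover the first $L$ digits of $U_r$ for one fixed $r$. We write $U_{r,i},J_{r,i},Z_{r,i}$ for the variables of observation $i$.

Almost surely, $Z_r=\lfloor Y^{(r+1)}\rfloor$ is a monotone step function of $F_{r+1}(Y^{(r+1)})$ with $2L$ values. By \eqref{eq:step}, the ranks in coordinate $r+1$ give estimates $\hat Z_{r,i}=2\hat J_{r,i}+\hat D_{r,i}$, each of which is wrong with probability at most $4L/\sqrt n$. Put $h=\lceil n^{1/4}\rceil$. To estimate digit $l$ of $U_{r,i}$, go through the $h$ immediate successors of observation $i$ in the order of coordinate $r$. Take the first one with $\hat J_r=l$ and return its $\hat D_r$. If there is none, return $0$. This rule is equivariant. For observation $1$, consider the following four events.

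\begin{itemize}
\item[(a)] It has fewer than $h$ successors. This has probability at most $h/n$.

\item[(b)] One of its first $h$ successors has $\hat Z_r\ne Z_r$. The expected number of wrong estimates in the sample is at most $4L\sqrt n$, and each affects at most $h$ observations. By exchangeability, the probability is at most $4Lh/\sqrt n$.

\item[(c)] It has at least $h$ successors, but for some $l$ none of the first $h$ has $J_r=l$. Since $d\ge2$, the variables $J_{r,i}$ are independent of the $r$-th coordinates of the sample. The probability is at most $\sum_l(1-p_l)^h\le L\exp(-h/(2L^4))$.

\item[(d)] For some $l$, there is no $i\ne1$ such that $J_{r,i}=l$, $Z_{r-1,i}=Z_{r-1,1}$, and $U_{r,i}$ lies to the right of $U_{r,1}$ in the same dyadic interval of length $2^{-l}$.
\end{itemize}

Since $L=O(\log n)$, the first three probabilities tend to $0$. For (d), put $\nu_z=\PP(Z_{r-1}=z)$ and note that $J_r$, $U_r$ and $Z_{r-1}$ are independent. The distance from $U_{r,1}$ to the right end of its dyadic interval is uniform on $(0,2^{-l})$. Given $Z_{r-1,1}=z$, the probability that there is no suitable $i$ for a given $l$ is therefore
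\[
\int_0^1\big(1-\nu_z\,p_l\,2^{-l}y\big)^{n-1}\dd y\le\frac{2^l}{n\,\nu_z\,p_l}.
\]
By \eqref{eq:pl}, $\sum_l2^l/p_l\le c\,2^L$ with $c=4\sum_{j\ge1}j^42^{-j}$. Moreover $\nu_{2l}=\nu_{2l+1}=p_l/2$, so that $\sum_z\sqrt{\nu_z}\le\sqrt2\sum_{j\ge1}j^{-2}<3$. Using $\min(1,y)\le\sqrt y$, the probability of (d) is at most
\[
\sum_z\nu_z\min\Big(1,\frac{c\,2^L}{n\,\nu_z}\Big)\le3\sqrt{c\,2^L/n}\to0 .
\]

Suppose that none of the four events occurs. For each $l$ the rule then selects the first successor with $J_r=l$ and returns the $l$-th digit of its $U_r$. In coordinate $r$, this successor lies above observation $1$ and not above an observation $i$ with the properties listed in (d). It therefore has the same integer part as observation $1$, and its fractional part lies in the same dyadic interval of length $2^{-l}$. So the returned digit is correct.
\end{proof}

\section*{Proofs of Theorems \ref{th:attain} and \ref{th:normal} and of Corollary \ref{cor}}

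For an $n\times n$ matrix $A$ and a permutation $\pi$, put
\[
S_\pi(A)=\sum_iA_{i\pi(i)}-\frac1n\sum_{i,k}A_{ik},\qquad S(A)=S_{\mathrm{id}}(A).
\]
Let $A^\circ$ be the orthogonal projection of $A$ onto the matrices with zero row and column sums, and let $\|\cdot\|_F$ be the Frobenius norm. For uniform $\pi$, \citet{hoeffding} shows that $S_\pi(A)$ has mean zero and variance $\|A^\circ\|_F^2/(n-1)$, and that it is asymptotically normal if $\max_{i,k}|A^\circ_{ik}|$ is of smaller order than its standard deviation. If all entries of $A$ lie in $[0,1]$, then \citet[Proposition~1.1]{chatterjee} implies
\begin{equation}\label{eq:conc}
\PP\big(|S_\pi(A)|\ge y\big)\le2\exp\big(-y^2/(4n+2y)\big),\qquad y>0 .
\end{equation}
The matrices below are computed from the data in such a way that reordering the $Y_i$ reorders their columns. Under independence, $S(A)$ then has the law of $S_\pi(A)$ with $\pi$ uniform and independent of the data. We add labels in $\{0,1\}^{Ld}$ modulo $2$, and call the characters of this group Walsh functions.

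\begin{proof}[Proof of Theorem \ref{th:attain}]
\textit{The distribution.} Let $L\ge1$ be minimal with $2^{Ld}>k_n$. Then $2^L\le2k_n^{1/d}$, so Proposition~\ref{prop:decode} applies. Let $\eta_n\to0$ be its error probability, and put $Q_n=\mu_n\otimes\mu_n$ and $v_n=\sum_jt_{n,j}^2$. Write $a_i=\ell(X_i)$ and $b_i=\ell(Y_i)$, and let $\hat a_i$ and $\hat b_i$ be their estimates from the respective rank matrices.

Take distinct nonconstant Walsh functions $\omega_1,\dots,\omega_{k_n}$ and signs $\varepsilon_j=\pm1$, and set $w=\sum_j\varepsilon_jt_{n,j}\,\omega_j$. For large $n$ the signs can be chosen so that
\begin{equation}\label{eq:signs}
\max|w|\le n^{-1/3},\qquad
\Ex_{Q_n}\big(w(\hat a_1+\hat b_1)-w(a_1+b_1)\big)^2\le16\,\eta_nv_n .
\end{equation}
To see this, choose them independently at random. By Hoeffding's inequality, the first bound fails with probability at most $2^{Ld+1}\exp(-n^{-2/3}/(2v_n))$, which tends to $0$. The average of the expectation in \eqref{eq:signs} over the signs is
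\[
\sum_jt_{n,j}^2\,\Ex_{Q_n}\big(\omega_j(\hat a_1+\hat b_1)-\omega_j(a_1+b_1)\big)^2\le8\,\eta_nv_n ,
\]
so the second bound holds with probability at least $1/2$. Fix such signs and define
\[
\dd P_n(x,y)=\big(1+w(\ell(x)+\ell(y))\big)\,\dd\mu_n(x)\,\dd\mu_n(y).
\]
The functions $\omega_j\circ\ell$ are centred and orthonormal, and $\omega_j(a+b)=\omega_j(a)\omega_j(b)$. So $P_n$ is a distribution with margins $\mu_n$ and the prescribed canonical correlations.

\textit{The likelihood ratio.} Put $W_{ik}=w(a_i+b_k)$ and $\hat W_{ik}=w(\hat a_i+\hat b_k)$. Under $Q_n$ the $W_{ii}$ are i.i.d., centred, bounded by $n^{-1/3}$, and have variance $v_n$. Hence $\sum_iW_{ii}$ converges in law to $\cN(0,\delta^2)$, $\sum_iW_{ii}^2\to\delta^2$ in probability, and
\begin{equation}\label{eq:lan}
\log\frac{\dd P_n^{\otimes n}}{\dd Q_n^{\otimes n}}=\sum_iW_{ii}-\frac{\delta^2}2+o_{Q_n}(1).
\end{equation}
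The two sequences are thus contiguous, and the Neyman--Pearson test has the stated limiting power.

\textit{The rank test.} Reject if $S(\hat W)$ exceeds the $(1-\alpha)$-quantile of $S_\pi(\hat W)$ over uniform $\pi$. This is a permutation test based on ranks, so its size is at most $\alpha$. Under $Q_n$, all entries of $\hat W-W$ have the same law. By \eqref{eq:signs},
\begin{equation}\label{eq:close}
\Ex_{Q_n}\|\hat W-W\|_F^2\le16\,n^2\eta_nv_n=o(n),
\end{equation}
and the variance formula gives $S(\hat W)-S(W)=S(\hat W-W)=o_{Q_n}(1)$. The $n^2$ variables $a_i+b_k$ are uniform and pairwise independent under $Q_n$. So $n^{-1}\sum_{i,k}W_{ik}$ has mean zero and variance $v_n\to0$, and
\[
S(\hat W)=\sum_iW_{ii}+o_{Q_n}(1).
\]
By \eqref{eq:lan} and Le Cam's third lemma, $S(\hat W)$ converges in law to $\cN(\delta^2,\delta^2)$ under $P_n$.

It remains to find the critical value. Under $Q_n$, pairwise independence shows that $\|W\|_F^2/n$ has mean $nv_n\to\delta^2$ and variance at most $\max|w|^4\to0$. It also shows that each row mean and each column mean of $W$ has second moment $v_n/n$, whence $\Ex_{Q_n}\|W-W^\circ\|_F^2\le2nv_n=O(1)$. Together with \eqref{eq:close}, this gives $\|\hat W^\circ\|_F^2/(n-1)\to\delta^2$ in probability. Moreover $\max|\hat W^\circ_{ik}|\le4n^{-1/3}$. By Hoeffding's central limit theorem, the critical value tends to $\delta\,\Phi^{-1}(1-\alpha)$ in probability under $Q_n$, and by contiguity also under $P_n$. The limit of the power follows.
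\end{proof}

\begin{proof}[Proof of Theorem \ref{th:normal}]
Choose $\gamma\in(0,1)$ with $2d\gamma\log(e+e/\gamma)\le1/144$. For large $n$ take an even $L\geq2$ with $\gamma n/4<M:=2^L\le\gamma n$. Let $\ell(x)\in\{0,1\}^{Ld}$ consist of the first $L$ binary digits of each of $\Phi(x^{(1)}),\dots,\Phi(x^{(d)})$. We use the standard bent function \citep{rothaus}
\[
\zeta(z)=(-1)^{z_1z_2+z_3z_4+\dots+z_{Ld-1}z_{Ld}} .
\]
On two bits its four Walsh coefficients are $\pm1/2$ and its mean is $1/2$. By taking products, all its Walsh coefficients are $\pm\varepsilon$ and its mean is $\varepsilon$, where $\varepsilon=M^{-d/2}$. Let $P_n$ have density
\[
\frac{1+\zeta(\ell(x)+\ell(y))}{1+\varepsilon}
\]
with respect to $\cN(0,I_{2d})$. Both margins are $\cN(0,I_d)$, and
\[
\rhom=\frac{\varepsilon}{1+\varepsilon}\le(4/\gamma)^{d/2}\,n^{-d/2}.
\]

A \emph{calibration} is a collection of $2d$ nondecreasing maps from $\{1,\dots,n\}$ to $\{0,\dots,M-1\}$, one for each coordinate of $X$ and of $Y$. Applying them to the ranks and writing the results in binary gives labels $\hat a_i,\hat b_i\in\{0,1\}^{Ld}$. Put $A_{ik}=\ind\{\zeta(\hat a_i+\hat b_k)=1\}$. The test rejects if $S(A)\ge n/4$ for some calibration. The number of calibrations is at most
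\[
\binom{n+M}{M}^{2d}\le(e+en/M)^{2dM}\le(e+e/\gamma)^{2d\gamma n}\le e^{n/144}.
\]
Under independence, \eqref{eq:conc} shows that a fixed calibration leads to rejection with probability at most $2e^{-n/72}$. So the size is at most $2e^{-n/144}$.

The true labels $\ell(X_i)$ and $\ell(Y_i)$ arise from some calibration, because the index of the dyadic interval is nondecreasing in the rank. For these labels, $A_{ii}=1$ for all $i$ almost surely under $P_n$. For $i\ne k$, the entry $A_{ik}$ has mean $(1+\varepsilon)/2$, and entries with disjoint pairs of indices are independent. Hence $n^{-2}\sum_{i,k}A_{ik}$ has mean tending to $1/2$ and variance $O(1/n)$. Thus $S(A)/n\to1/2$ in probability, and the power tends to $1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By symmetry we may assume $q=d$. Adding independent standard normal coordinates to $X$ does not change the canonical correlations, so examples with $p=d$ suffice. For finitely many $n$ we may take $X$ and $Y$ independent.

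(i) Put $\Theta_n=n\sum_{j\le m_{n,d}}t_{n,j}^2$. If $\Theta_n$ is bounded along a subsequence, then so is $\chi_n^2$, by Theorem~\ref{th:main}. By \eqref{eq:power}, tests with size tending to $0$ then have power tending to $0$ along that subsequence.

If $\Theta_n\to\infty$, let $k_n=\lceil m_{n,d}/\sqrt{\Theta_n}\,\rceil=o(m_{n,d})$. By monotonicity, $n\sum_{j\le k_n}t_{n,j}^2\ge\sqrt{\Theta_n}$ for large $n$. Given $\delta$, we can therefore shrink $t_{n,1},\dots,t_{n,k_n}$ by a common factor so that this expression equals $\delta^2$ for large $n$. For each integer $j\ge2$, Theorem~\ref{th:attain} with $\alpha=1/j$ and large $\delta$ gives an index $n_j$ such that for all $n\ge n_j$ there is an admissible distribution and a rank test with both error probabilities at most $1/j$. Take the $n_j$ increasing and use the $j$-th construction for $n_j\le n<n_{j+1}$.

Part (ii) is the case $t_{n,j}=\rho_n$ of (i). Part (iii) follows from Theorem~\ref{th:normal}, and from Theorem~\ref{th:exact}\,(iii) together with \eqref{eq:power}.
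\end{proof}

\end{document}
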